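\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{des}{Design}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\WAS}{\mathrm{WAS}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ho}{\widehat\omega}
\newcommand{\hn}{\widehat\nu}
\newcommand{\hd}{\widehat\delta}

\begin{document}

\title{Difference-in-Differences When No Unit Remains Untreated and Treatment Effects Are Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When all units move from no treatment to a positive dose $D$, de Chaisemartin, Ciccia, D'Haultf\oe uille and Knau identify a weighted average treatment effect if the slopes of potential outcomes are bounded and some doses are close to zero. We replace boundedness by a finite moment of order $p\ge1$. Under their parallel-trends assumption, the effect is then identified if and only if $E[D^{-p}]=\infty$. For $p>1$, under a quantitative version of parallel trends, we give the minimax length of equal-tailed confidence intervals, including its constant, for every dose distribution at which identification holds. We also obtain asymptotically exact inference that adapts to a dose density vanishing at zero, a problem those authors leave open. Pre-testing the doses does not invalidate our intervals.
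\end{abstract}

\section{Introduction}

We study policies that reach every unit at the same date, but with different intensities. Nationwide minimum wages and trade liberalizations are examples. Following de Chaisemartin, Ciccia, D'Haultf\oe uille and Knau (2024, hereafter CCDK), we call such settings heterogeneous adoption designs (HADs). Since nobody is untreated, CCDK take as controls a quasi-untreated group (QUG), made of units whose dose $D$ is close to zero. Their Theorem 1 shows that this identifies a weighted average slope (WAS), under parallel trends and a common bound on the slopes of all units' potential outcomes. They estimate WAS by local linear regression, assuming that $D$ has a positive density at zero.

\medskip
Both conditions are restrictive. Bounded slopes exclude normally distributed random coefficients, and discrete outcomes that switch when the dose crosses a unit-specific threshold. The density of $D$ vanishes at zero when exposure is a sum of several components with a bounded joint density. CCDK leave open inference in that case, and ask for a method that adapts to the behavior of the density. This paper relaxes both conditions and shows how they trade off.

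\subsection*{A necessary and sufficient condition for identification}

Suppose that slopes only have a finite moment of order $p\ge1$. If $E[D^{-p}]=\infty$, we show that WAS is identified, by an estimand that weights control units by a truncation of $D^{-p}$. If $E[D^{-p}]<\infty$, its identified set is the real line, even when there is a QUG. A moment of order $p<1$ never identifies WAS. The characterization extends to all convex moment conditions, and CCDK's theorem is its sufficiency part at $p=\infty$. With a positive density at zero, it is enough that the average slope exists.

\subsection*{Optimal inference under any dose distribution}

We then consider a model that covers moment bounds on the slopes as well as CCDK's smoothness conditions. We construct a confidence interval whose length is asymptotically within a factor $1+\kappa$ of the minimax length of equal-tailed intervals, for any chosen $\kappa>0$. Apart from a second moment and an identification condition, the dose distribution is unrestricted. It may be discrete or singular, or have infinitely many gaps near zero. Errors may be non-normal and heteroskedastic.

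When $P(D\le d)$ is of order $d^\gamma$, we compute the optimal rate. We also show that an ordinary $t$-statistic is then asymptotically standard normal, without knowledge of $\gamma$ or of the bound on the slopes. Coverage is preserved conditional on pre-tests based on the doses, a property CCDK conjecture for their own interval.

\subsection*{Related literature and organization of the paper}

Without a QUG, Fricke (2017) and Callaway, Goodman-Bacon and Sant'Anna (2024) restrict how effects vary across dose groups. Graham and Powell (2012) and Sasaki and Ura (2021) use near-stayers to recover time effects in random coefficient panels, under smoothness conditions. Khan and Tamer (2010) stress that rates depend on relative tail behavior under irregular identification. We are not aware of an earlier version of our identification criterion. Hengartner and Linton (1996) and Ga\"iffas (2005) give estimation rates at points where the design density vanishes. Our rates for $p=\infty$ are of that known form.

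\medskip
The construction of our interval is borrowed. Minimax linear weights, their duality with a modulus of continuity, and the matching two-point bounds are due to Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Koles\'ar (2018). Armstrong, Koles\'ar and Kwon (2020) apply them under norm bounds on regression coefficients, and Kwon and Sun (2025) under a bound on the variance of treatment effects. The finite-sample theory of these intervals assumes a fixed design and normal errors with known variance. For other errors, a Lindeberg condition on the weights is assumed, enforced by modifying them, or checked in particular designs. Kong (2025) studies the weights for functionals estimable at the parametric rate, which WAS is not. What we add is that, in our model, the identification condition alone implies the Lindeberg condition. It also implies that weights computed from the sample are asymptotically as good as any procedure that knows the dose distribution.

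\medskip
Section \ref{sec:setup} presents the framework, and Section \ref{sec:main} the results. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

\paragraph{Panel data and potential outcomes.} Units $g=1,\dots,G$ are observed at dates $t=1,2$. Unit $g$ receives dose $D_{g,t}$, has potential outcomes $Y_{g,t}(d)$, and we observe $Y_{g,t}=Y_{g,t}(D_{g,t})$. This notation excludes anticipation.

\paragraph{Notation.} We omit $g$ when possible, and write $D=D_2$, $\Delta Y=Y_2-Y_1$, $\Delta Y(0)=Y_2(0)-Y_1(0)$ and $\mu_0=E[\Delta Y(0)]$. The cdf of $D$ is $F$, and $\underline d$ is the lower end of its support. Bars denote sample means, $\|\cdot\|_p$ is the $L^p$ norm, $|\cdot|_1$ is the $\ell^1$ norm of a vector, and $\Phi$ is the standard normal cdf. We write $A\asymp B$ if $A/B$ is bounded away from zero and infinity.

\subsection{Heterogeneous adoption designs}

\begin{des}\label{des:had} (HAD) $D_1=0$ and $D>0$.\end{des}
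We maintain Design \ref{des:had}, and that $D$, $\Delta Y$ and $\Delta Y(0)$ are integrable. A unit's slope is $\TE=(Y_2(D)-Y_2(0))/D$, so that
\begin{equation}\label{eq:basic}
\Delta Y=\Delta Y(0)+D\,\TE.
\end{equation}
There is a QUG if $\underline d=0$.

\subsection{Assumptions}

The first two assumptions are those of CCDK.
\begin{hyp}\label{h:iid} (Sampling) Units are i.i.d.\end{hyp}
\begin{hyp}\label{h:pt} (Parallel trends for the least treated) $\lim_{d\downarrow\underline d}E[\Delta Y(0)|D\le d]=\mu_0$.\end{hyp}
Let $\Psi:[0,\infty)\to[0,\infty]$ be convex and finite near zero, with $\Psi(0)=0$ and $\Psi(y)\to\infty$ as $y\to\infty$.
\begin{hyp}\label{h:mom} (Moment condition on slopes) $E[\Psi(|\TE|/M)]<\infty$ for some unknown $M>0$.\end{hyp}
With $\Psi(y)=y^p$, slopes have a finite $p$th moment. With $\Psi(y)=e^{y^2}-1$, they are sub-Gaussian. With $\Psi=\Psi_\infty$, equal to zero on $[0,1]$ and to infinity elsewhere, they are bounded. This last case is implied by CCDK's Assumption 3 when there is a QUG.

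\section{Nonparametric estimator with unbounded effects}\label{sec:main}

\subsection{Target parameter}

As in CCDK, the target is the dose-weighted average of the slopes. By \eqref{eq:basic},
\begin{equation}\label{eq:was}
\WAS:=\frac{E[D\,\TE]}{E[D]}=\frac{E[\Delta Y]-\mu_0}{E[D]}.
\end{equation}
Identifying WAS therefore amounts to identifying $\mu_0$.

\subsection{Identification}

For $h,n>0$, let $\varphi_{h,n}(d)=\min\{\Psi(h/d),n\}$. Consider the following condition on the doses:
\begin{equation}\label{eq:C}
E[\Psi(h/D)]=\infty\quad\text{for all }h>0.
\end{equation}

\begin{thm}\label{t:id}
Suppose that Assumption \ref{h:pt} holds and, in Points 1--3, that Assumption \ref{h:mom} holds.
\begin{enumerate}
\item (Sufficiency) If \eqref{eq:C} holds, WAS is identified by \eqref{eq:was} and
\begin{equation}\label{eq:mu}
\mu_0=\lim_{h\downarrow0}\limsup_{n\to\infty}\frac{E[\varphi_{h,n}(D)\Delta Y]}{E[\varphi_{h,n}(D)]}.
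\end{equation}
\item (Necessity) If \eqref{eq:C} fails, the identified set of WAS is $\R$.
\item (Finite moments) If $\Psi(y)=y^p$ with $1\le p<\infty$, \eqref{eq:C} reads $E[D^{-p}]=\infty$. Under that condition,
\[
\mu_0=\lim_{n\to\infty}\frac{E[\min(D^{-p},n)\Delta Y]}{E[\min(D^{-p},n)]}.
\]
If also Assumption \ref{h:iid} holds and $E[\Delta Y(0)^2]<\infty$, the sample analogue of this ratio with $n=\sqrt G$ is consistent for $\mu_0$.
\item (One moment is needed) If Assumption \ref{h:mom} is replaced by $E|\TE|^p<\infty$ with $0<p<1$, the identified set of WAS is $\R$ for every $F$.
\end{enumerate}
\end{thm}

With $\Psi_\infty$, \eqref{eq:C} says that there is a QUG and the ratio in \eqref{eq:mu} is $E[\Delta Y|D<h]$. Point 1 is then CCDK's Theorem 1. The intuition for the general case is that raising the counterfactual trend by $b$ lowers every slope by $b/D$. This is ruled out precisely when $1/D$ is too heavy-tailed to be a slope.

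\medskip
For instance, let $Y_2(d)-Y_2(0)=\ind{\xi\le d}$, with $\xi$ and $D$ independent and uniform on $(0,1)$. Every unit's response is discontinuous, yet Point 3 applies with any $p\in[1,2)$.

In general the estimand has to change, because CCDK's limit need not exist. Let $D$ take the values $d_j=2^{-j^2}$, with probabilities proportional to $d_j^p$ for even $j$ and to $d_j^p/j^2$ for odd $j$. Let $\Delta Y(0)=0$, and let $\TE$ equal $0$ at even $j$ and $1/D$ at odd $j$. Point 3 applies, while $E[\Delta Y|D\le d_j]$ has both $0$ and $1$ as limit points.

\subsection{Estimation and inference}\label{sub:inf}

Assumption \ref{h:pt} does not say how fast trends become parallel, so for inference we use a quantitative model. Fix an integer $k\ge0$, a real $s>k$ and $p\in(1,\infty]$, and define $q\in[1,\infty)$ by $1/p+1/q=1$. Let $x(d)=(1,d,\dots,d^k)'$, $\rho(d)=d^s$ and $e_1=(1,0,\dots,0)'$. Fix $M,\sigma>0$ and $K>\max(\sigma^2,3\sigma^4)$. The model concerns units with $D\le1$, a cutoff that can be moved by rescaling the dose.

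\begin{hyp}\label{h:model} (Outcome evolutions at low doses) On $\{D\le1\}$,
\[
\Delta Y=x(D)'\beta+D^sR+\eps,\qquad e_1'\beta=\mu_0,\qquad E[\eps|D]=0.
\]
With $R=\eps=0$ on $\{D>1\}$, we have $\|R\|_p\le M$ and $V(\eps|D)\le\sigma^2$. Moreover, $E[\eps^4|D]$, $E[\Delta Y^2]$ and $|\beta|_1$ are at most $K$.
\end{hyp}
The variable $R$ may depend arbitrarily on $(D,\eps)$. Our only restriction on the doses is the following.
\begin{des}\label{des:id} (HAD with enough quasi-untreated units) $E[D^2]<\infty$ and $\|D^{k-s}\|_p=\infty$.\end{des}

\paragraph{Example 1: a moment bound and no smoothness.} Take $k=0$ and $s=1$. If $E[\Delta Y(0)|D]=\mu_0$, the model holds with $R=\TE$ and $\eps=\Delta Y(0)-\mu_0$, given the stated moment bounds. Differential trends are allowed by moving $E[\Delta Y(0)|D]-\mu_0$ from $\eps$ to $DR$. The condition $\|D^{-1}\|_p=\infty$ is the one that Theorem \ref{t:id} shows to be necessary.

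\paragraph{Example 2: CCDK's setting without their density condition.} Suppose that there is a QUG, slopes are bounded and Assumption \ref{h:pt} holds. Suppose also that $E[\Delta Y^4|D]$ is bounded and that $m(d)=E[\Delta Y|D=d]$ has three continuous derivatives near zero. Both follow from CCDK's regularity conditions. Take $p=\infty$, $k=2$ and $s\in(2,3)$. Let $x'\beta$ be the Taylor polynomial of $m$ at zero and $\eps=\Delta Y-m(D)$. Then Assumption \ref{h:model} holds for some constants, with $R=O(D^{3-s})$. Design \ref{des:id} holds as soon as $E[D^2]<\infty$.

\paragraph{The estimator and its confidence interval.} Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha/2)$ and $c=2z\sigma$. Let $\nu$ and $\hn$ be the restrictions to $(0,1]$, not renormalized, of the population and empirical distributions of $D$. For a measure $\lambda$ with $L^r$ norms $\|\cdot\|_{\lambda,r}$, consider the convex program
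\begin{equation}\label{eq:prog}
\min_a\ J_\lambda(a):=2M\|\rho a\|_{\lambda,q}+\frac c{\sqrt G}\|a\|_{\lambda,2}\quad\text{subject to}\quad\int ax\,d\lambda=e_1.
\end{equation}
Let $\omega_G$ be its value for $\lambda=\nu$. Let $\ho$ be its value and $\widehat a$ its solution for $\lambda=\hn$. Put $w_g=\widehat a(D_g)/G$ if $D_g\le1$ and $w_g=0$ otherwise, and define
\[
\widehat\mu=\sum_gw_g\Delta Y_g,\quad \widehat\WAS=\frac{\overline{\Delta Y}-\widehat\mu}{\overline D},\quad \widehat B=M\|\rho\widehat a\|_{\hn,q},\quad \widehat S^2=\sum_gw_g^2(\Delta Y_g-\widehat\mu)^2.
\]
For a fixed $\kappa>0$, our interval is
\begin{equation}\label{eq:ci}
[\widehat L,\widehat U]=\left[\widehat\WAS\pm\frac{\widehat B+z\widehat S+\kappa\ho/2}{\overline D}\right].
\end{equation}
We report $\R$ if fewer than $k+1$ distinct doses lie in $(0,1]$. Let $\mathcal P(F)$ be the set of distributions that satisfy Assumption \ref{h:model} and have dose distribution $F$. We call $(A_G)$ a sequence of \emph{dose events} if $A_G$ depends only on $(D_g)_{g\le G}$ and $\liminf_G P(A_G)>0$.

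\begin{thm}\label{t:ci}
Suppose that Assumption \ref{h:iid} holds, and let $F$ be any distribution satisfying Design \ref{des:id}. Then $\omega_G\to0$, $\sqrt G\omega_G\to\infty$, and $\max_gw_g^2/\sum_gw_g^2\to0$ in probability. Moreover, with suprema taken over $\mathcal P(F)$:
\begin{enumerate}
\item (Uniform coverage) For any dose events, including the sure event,
\[
\limsup_G\sup_PP(\widehat L>\WAS|A_G)\le\alpha/2,\qquad\limsup_G\sup_PP(\widehat U<\WAS|A_G)\le\alpha/2.
\]
\item (Length) For all $u>1+\kappa$, $\sup_PP(\widehat U-\widehat L\ge u\omega_G/E[D])\to0$.
\item (Optimality) Let $[L,U]$ be any interval, possibly using $F$, that satisfies the inequalities in Point 1 unconditionally. For all $u<1$,
\[
\liminf_G\sup_PP(U-L\ge u\omega_G/E[D])>0.
\]
If $[L,U]$ only satisfies $\limsup_G\sup_PP(\WAS\notin[L,U])\le\alpha$, this holds for all $u<\Phi^{-1}(1-\alpha)/z$.
\end{enumerate}
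\end{thm}

As $\kappa$ is arbitrary, $\omega_G/E[D]$ is the shortest length that an equal-tailed interval can guarantee asymptotically. At the 95\% level, giving up equal tails shortens it by less than 17\%. The proof rests on one observation: Design \ref{des:id} forces the least favorable polynomial in the dual of \eqref{eq:prog} to shrink to zero, and that polynomial bounds each unit's share of both the bias and the variance.

\subsection{Rates of convergence}

\begin{thm}\label{t:rate}
Suppose that $E[D^2]<\infty$ and $F(d)\asymp d^\gamma$ on $(0,1]$, for some $\gamma>0$. Design \ref{des:id} holds if and only if $\gamma\le p(s-k)$. In that case,
\[
\omega_G\asymp G^{-\frac{s-\gamma/p}{2(s-\gamma/p)+\gamma}}\quad\text{if }\gamma<ps,\qquad\qquad\omega_G\asymp(\log G)^{-1/p}\quad\text{if }\gamma=ps.
\]
\end{thm}

In Example 1 with a positive density at zero ($\gamma=1$), the optimal rate is $G^{-(p-1)/(3p-2)}$. It equals $G^{-1/4}$ if slopes have a bounded second moment, and $G^{-1/3}$ if they are bounded. With the Beta$(2,2)$ doses in CCDK's simulations, $\gamma=2$. Then WAS is not identified for $p<2$, the rate is $(\log G)^{-1/2}$ for $p=2$, and it is $G^{-(p-2)/(4p-4)}$ for $p>2$.

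\subsection{Inference when the bounds are unknown}

Theorem \ref{t:ci} uses $M$ and $\sigma$. CCDK's interval needs no such input, and its coverage is established at each fixed distribution. In that pointwise sense, our procedure does not need the true constants either.

\begin{thm}\label{t:point}
Suppose that we are in Design \ref{des:id} and Assumption \ref{h:iid} holds. Fix a distribution satisfying Assumption \ref{h:model} for some constants, and compute \eqref{eq:prog}--\eqref{eq:ci} with arbitrary $M,\sigma>0$. If $p=\infty$, suppose that $\|R\ind{D\le h}\|_\infty\to0$ as $h\downarrow0$. Conditional on any dose events:
\begin{enumerate}
\item (Validity) $[\widehat L,\widehat U]$ has asymptotic coverage at least $1-\alpha$ and length $O_P(\omega_G)$.
\item (Asymptotic normality) If $\omega_G\asymp G^{-r}$ for some $r>0$ and $V(\eps|D=d)$ is bounded away from zero near $d=0$, then
\[
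\frac{\widehat\WAS-\WAS}{\widehat S/\overline D}\stackrel d\longrightarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{thm}

This answers CCDK's question on adaptation. In Example 2, Point 1 applies to every dose distribution with a QUG and a second moment. If $F(d)\asymp d^\gamma$ and the variance is bounded below near zero, $[\widehat\WAS\pm z\widehat S/\overline D]$ has limiting coverage exactly $1-\alpha$ and length $O_P(G^{-s/(2s+\gamma)})$. The same interval is used whether the density vanishes ($\gamma>1$), is positive ($\gamma=1$) or diverges ($\gamma<1$). At $\gamma=1$ its rate is faster than $G^{-2/5}$, simply because it uses a third derivative. That the bias at a fixed distribution can be negligible at the minimax rate is a known phenomenon (Brown, Low and Zhao, 1997), and it does not hold uniformly.

\subsection{Pre-testing for a QUG}

CCDK's test for a QUG depends on the two smallest doses. Its non-rejection is thus a dose event whenever its probability stays away from zero, as it does under the null conditions of their Theorem 2. Theorems \ref{t:ci} and \ref{t:point} therefore establish, for our intervals, their conjecture that this pre-test is harmless.

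\subsection{Event-study estimators with carry-over effects}

CCDK also ask for estimators allowing for lagged effects when doses keep changing. Suppose that treatment starts at $t_0$, and fix $t\ge t_0$. Redefine $D=D_{t_0}+\dots+D_t$ and $\Delta Y=Y_t-Y_{t_0-1}$. Let $\TE$ be the effect on $Y_t$ of the whole dose path relative to never being treated, divided by $D$. Then \eqref{eq:basic} holds, so our theorems apply once the assumptions are imposed on these variables, and WAS is an effect per unit of cumulative dose. If the path has a density bounded away from zero and infinity near the origin of the positive orthant, then $\gamma=t-t_0+1$. WAS is then identified under a $p$th moment if and only if $p\ge t-t_0+1$: each period of exposure costs one moment.

\subsection{Computation}

The sample program has at most $G$ variables, and the optimality conditions \eqref{eq:kkt} below simplify it in two cases. If $p=2$, $\widehat\mu$ is the intercept of a regression of $\Delta Y_g$ on $x(D_g)$ among units with $D_g\le1$, weighted by $1/(1+(D_g/h)^{2s})$. If $p=\infty$ and $k=0$, the weights of those units are proportional to $\max\{1-(D_g/h)^s,0\}$. In both cases one only has to minimize $J_{\hn}$ over the scalar $h$.

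\section{Conclusion}

Quasi-untreated units identify WAS exactly when the inverse dose violates the moment condition imposed on the slopes. In our quantitative model, the corresponding condition on the doses also suffices for valid and asymptotically optimal inference. Our intervals do not cover $p=1$, where we only prove consistency. Their guarantees hold for each dose distribution, not uniformly over all of them, and we have not studied their finite-sample behavior.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Armstrong, T., M. Koles\'ar and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Brown, L., M. Low and L. Zhao (1997). Superefficiency in nonparametric function estimation. \emph{Annals of Statistics} 25.
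\item Callaway, B., A. Goodman-Bacon and P. Sant'Anna (2024). Difference-in-differences with a continuous treatment. arXiv:2107.02637.
\item de Chaisemartin, C., D. Ciccia, X. D'Haultf\oe uille and F. Knau (2024). Difference-in-differences estimators when no unit remains untreated. arXiv:2405.04465, revised version.
\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\item Fricke, H. (2017). Identification based on difference-in-differences approaches with multiple treatments. \emph{Oxford Bulletin of Economics and Statistics} 79.
\item Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics} 14.
\item Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.
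\item Hengartner, N. and O. Linton (1996). Nonparametric regression estimation at design poles and zeros. \emph{Canadian Journal of Statistics} 24.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\item Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.
\item Kwon, S. and L. Sun (2025). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.
\item Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics} 6.
\item Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.
\end{list}

\appendix
\section{Proofs}

\subsection{Theorem \ref{t:id}}

\subsubsection*{1. Sufficiency}

As $\Psi$ is nondecreasing and finite near zero, \eqref{eq:C} implies $\underline d=0$. Write $\varphi=\varphi_{h,n}(D)$, $W=\Delta Y(0)-\mu_0$ and $Z=D|\TE|$. By monotone convergence, $E[\varphi]\to\infty$ as $n\to\infty$.

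Fix $\eta>0$. By Assumption \ref{h:pt}, there is $d_0>0$ such that $|E[W\ind{D\in I}]|\le\eta P(D\in I)$ for $I=(0,d]$ and all $d\le d_0$. Taking left limits, this also holds for $I=(0,d)$. Let $h$ be small enough that $y_0=\Psi(h/d_0)<\infty$. For $y\ge y_0$, the set $\{d:\Psi(h/d)>y\}$ is empty or is one of these intervals. Since $\varphi=\int_0^n\ind{\Psi(h/D)>y}dy$,
\begin{equation}\label{eq:trend}
|E[\varphi W]|\le\eta E[\varphi]+y_0E|W|.
\end{equation}
By convexity, $b\Psi(y)\le\Psi(by)$ for $b\ge1$. On $\{Z>hM\}$, taking $b=Z/(hM)$ gives $\varphi Z\le hM\Psi(|\TE|/M)$. Hence, in all cases,
\begin{equation}\label{eq:effect}
\varphi Z\le hM\{\varphi+\Psi(|\TE|/M)\}.
\end{equation}
By \eqref{eq:basic}, \eqref{eq:trend} and \eqref{eq:effect}, for all small $h$,
\[
\limsup_{n\to\infty}\left|\frac{E[\varphi\Delta Y]}{E[\varphi]}-\mu_0\right|\le\limsup_{n\to\infty}\frac{|E[\varphi W]|+E[\varphi Z]}{E[\varphi]}\le\eta+hM.
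\]
Let $h\downarrow0$ and then $\eta\downarrow0$.

\subsubsection*{2. Necessity}

Suppose that $E[\Psi(h/D)]<\infty$. For $b\in\R$, let $\widetilde Y_2(d)=Y_2(d)+b(1-d/D)$. The observed data are unchanged, Assumption \ref{h:pt} holds with $\mu_0+b$ in place of $\mu_0$, and $\widetilde\TE=\TE-b/D$. With $M'=2\max(M,|b|/h)$, convexity gives
\[
2\Psi(|\widetilde\TE|/M')\le\Psi(|\TE|/M)+\Psi(h/D),
\]
so Assumption \ref{h:mom} holds. The new target is $\WAS-b/E[D]$, which ranges over $\R$.

\subsubsection*{3. Finite moments}

Here $\varphi_{h,n}=h^p\varphi_{1,n/h^p}$. The two upper limits at the end of the proof of Point 1 thus do not depend on $h$, and so equal zero. This gives the formula.

Now let $\varphi=\min(D^{-p},\sqrt G)$. The means $\overline\varphi$ and $\overline{\varphi W}$ have variances at most $1$ and $E[W^2]$. As $E[\varphi]\to\infty$ and $E[\varphi W]/E[\varphi]\to0$, we get $\overline\varphi\to\infty$ and $\overline{\varphi W}/\overline\varphi\to0$ in probability. For any $\eta>0$, $\varphi Z\le\eta\varphi+\eta^{1-p}|\TE|^p$, so $\overline{\varphi Z}/\overline\varphi\le\eta+o_P(1)$. Consistency follows.

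\subsubsection*{4. One moment is needed}

Let $\pi=\min(1,D^{p/(1-p)})$. Given all other variables, let $\zeta$ equal $1/\pi$ with probability $\pi$ and zero otherwise. Put $\widetilde Y_2(d)=Y_2(d)+b\zeta(1-d/D)$. The data are unchanged, and as $E[\zeta|D]=1$, Assumption \ref{h:pt} holds with $\mu_0+b$. Finally $E[(\zeta/D)^p]=E[\pi^{1-p}D^{-p}]\le1$, so $\widetilde\TE=\TE-b\zeta/D$ has a finite $p$th moment.

\subsection{Lemmas on the weights}

Put $t=c/\sqrt G$. Let $\lambda$ be a measure on $(0,1]$ with mass at most one and at least $k+1$ support points. For $v\in\R^{k+1}$, let $\Omega(v)=\inf\{J_\lambda(a):\int ax\,d\lambda=v\}$. Define
\[
\Theta=\{\theta:\ x'\theta=f+\rho\tau\ \lambda\text{-a.e. for some }f,\tau\text{ with }\|f\|_{\lambda,2}\le t,\ \|\tau\|_{\lambda,p}\le2M\},
\]
and $\delta=\sup_{\theta\in\Theta}|\theta|_1/c$. In the next lemma, all norms are taken under $\lambda$.

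\begin{lem}\label{l:dual}
$\Omega$ is a norm and $\Theta$ is the unit ball of its dual norm. For $v\ne0$, the infimum is attained at a unique $a$, which satisfies almost everywhere
\begin{equation}\label{eq:lev}
|a|\le\delta\sqrt G\|a\|_2,\qquad|ta|^2\le G\delta^2\Omega(v)^2,\qquad|2M\rho a|^q\le G\delta^2\Omega(v)^q.
\end{equation}
For all $h>0$,
\begin{equation}\label{eq:far}
\|\rho a\ind{d>h}\|_q^q\le\frac{c\delta}{2Mh^s}\|\rho a\|_q^q.
\end{equation}
Finally, some $\theta\in\Theta$ with $v'\theta=\Omega(v)$ has a decomposition in which $|f|\le c\delta$.
\end{lem}

\paragraph{Proof.} The matrix $\int xx'd\lambda$ is invertible, so a bounded feasible $a$ exists. On $L^2(\lambda)$, $J_\lambda$ is convex, coercive and, by Fatou's lemma, lower semicontinuous. The infimum is therefore attained. Two minimizers give equality in the triangle inequality of $L^2$. They are thus proportional, and equal by the constraint. It follows that $\Omega$ is finite and positive at $v\ne0$. It is also subadditive and absolutely homogeneous, so it is a norm.

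If $\theta\in\Theta$, H\"older's inequality gives $v'\theta\le\Omega(v)$ for all $v$. Conversely, suppose that $v'\theta\le\Omega(v)$ for all $v$. On the subspace $\{(b,\rho b)\}$ of $L^2\times L^q$, the functional $\int bx'\theta\,d\lambda$ is then bounded by the norm $t\|\cdot\|_2+2M\|\cdot\|_q$. As $q<\infty$, the Hahn--Banach and Riesz theorems give $f,\tau$ with $\|f\|_2\le t$, $\|\tau\|_p\le2M$ and $\int bx'\theta\,d\lambda=\int b(f+\rho\tau)d\lambda$ for all bounded $b$. So $\theta\in\Theta$.

Now take $\theta\in\Theta$ with $v'\theta=\Omega(v)$. Then $J_\lambda(a)=\int af\,d\lambda+\int\rho a\tau\,d\lambda$, so both H\"older inequalities are equalities:
\begin{equation}\label{eq:kkt}
f=\frac{ta}{\|a\|_2},\qquad\rho a\tau=\frac{2M|\rho a|^q}{\|\rho a\|_q^{q-1}}.
\end{equation}
Where $a=0$, $f=0$. Where $a\ne0$, $f$ and $\tau$ have the same sign, so
\[
|f|+\rho|\tau|=|x'\theta|\le c\delta.
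\]
The bound $|f|\le c\delta$ gives the first inequality in \eqref{eq:lev}. With $t\|a\|_2\le\Omega(v)$, it gives the second, and also $|a|\le G\delta\Omega(v)/c$. Hence $\rho a\tau\le c\delta|a|\le G\delta^2\Omega(v)$. Multiplying by $(2M\|\rho a\|_q)^{q-1}\le\Omega(v)^{q-1}$ gives the third. On $\{d>h\}$, $\rho a\tau\le c\delta h^{-s}|\rho a|$. Integrating and using \eqref{eq:kkt} and $\|\rho a\|_1\le\|\rho a\|_q$ gives \eqref{eq:far}. \hfill$\square$

\medskip
Splitting the constraint $\int a\,d\lambda=1$ at $h$ and applying H\"older's inequality, we also have
\begin{equation}\label{eq:split}
1\le\Omega(e_1)\max\left\{\frac{\sqrt{G\lambda((0,h])}}c,\ \frac{\|\rho^{-1}\ind{d>h}\|_{\lambda,p}}{2M}\right\}.
\end{equation}

We write $(\Omega_G,\Theta_G,\delta_G)$ when $\lambda=\nu$, and $(\widehat\Theta,\hd)$ when $\lambda=\hn$. In Design \ref{des:id} the support of $\nu$ accumulates at zero. So Lemma \ref{l:dual} applies to $\nu$, and to $\hn$ on an event whose probability tends to one. We work on that event.

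\begin{lem}\label{l:sample}
In Design \ref{des:id} and under Assumption \ref{h:iid}, $\delta_G\to0$, $\omega_G\to0$ and $\sqrt G\omega_G\to\infty$. Moreover, $\hd=o_P(1)$, $\ho\le(1+o_P(1))\omega_G$ and $G^{-1/2}=o_P(\ho)$.
\end{lem}

\paragraph{Proof.} The sets $\Theta_G$ are compact and decreasing. Let $\theta$ belong to all of them, with $x'\theta=f_G+\rho\tau_G$. Along a subsequence $f_G\to0$ a.e., so $\tau_G\to x'\theta/\rho$ a.e. and $\|x'\theta/\rho\|_{\nu,p}\le2M$. If $\theta\ne0$, $|x(d)'\theta|$ exceeds a positive multiple of $d^k$ near zero, which contradicts Design \ref{des:id}. The intersection is thus $\{0\}$, so $\delta_G\to0$ and $\omega_G\le c\delta_G\to0$.

Next, take nonrandom vectors $v$, depending on $G$, with $\Omega_G(v)=1$, and let $a$ be the population minimizer. By \eqref{eq:lev}, $\|ta\|_{\hn,2}^2$ and $\|2M\rho a\|_{\hn,q}^q$ are each an average of $G$ i.i.d.\ variables in $[0,G\delta_G^2]$ with mean at most one. Their variances are at most $\delta_G^2$, so $J_{\hn}(a)=1+o_P(1)$. Let $\xi=\int ax\,d\hn-v$. For nonrandom $\theta\in\Theta_G$, $\xi'\theta$ has mean zero and
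\begin{equation}\label{eq:xi}
V(\xi'\theta)\le G^{-1}\int a^2(x'\theta)^2d\nu\le\delta_G^2t^2\|a\|_{\nu,2}^2\le\delta_G^2.
\end{equation}

To control all directions at once we use an Auerbach basis. Choose $\theta^0,\dots,\theta^k\in\Theta_G$ with maximal absolute determinant, and let $v_0,\dots,v_k$ be the dual basis. By Cramer's rule $|v_j'\theta|\le1$ on $\Theta_G$, so $\Omega_G(v_j)=1$. Let $H(\theta)=\max_j|v_j'\theta|$. Any $\theta\in\widehat\Theta$ equals $\sum_j(v_j'\theta)\theta^j$. By H\"older's inequality and \eqref{eq:xi},
\[
|v'\theta|\le\left|\int ax'\theta\,d\hn\right|+|\xi'\theta|\le J_{\hn}(a)+H(\theta)\sum_j|\xi'\theta^j|=1+o_P(1)+o_P(1)H(\theta),
\]
where the $o_P(1)$ terms do not depend on $\theta$. Taking $v=v_0,\dots,v_k$ gives $\sup_{\widehat\Theta}H\le1+o_P(1)$, and hence $\hd\le(k+1+o_P(1))\delta_G$. Taking $v=e_1/\omega_G$ then gives $\ho/\omega_G\le1+o_P(1)$.

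Finally, by \eqref{eq:split}, $1/(\sqrt G\omega_G)\le\sqrt{F(h)}/c+o(1)$ and $1/(\sqrt G\ho)\le\sqrt{F(h)}/c+o_P(1)$ for each $h$. As $D>0$, $F(h)\to0$ when $h\downarrow0$. \hfill$\square$

\subsection{Lemmas on the estimation error}

Let $\|w\|$ be the Euclidean norm of the weights. By definition and by \eqref{eq:lev},
\begin{equation}\label{eq:w}
\ho=2\widehat B+c\|w\|,\qquad\max_g|w_g|\le\hd\|w\|,\qquad MG^{1/p}\max_g|w_g|D_g^s\le\hd^{2/q}\ho.
\end{equation}
Define
\[
b_g=|w_gD_g^sR_g|,\qquad N=\sum_gw_g\eps_g,\qquad S^2=\sum_gw_g^2V(\eps_g|D_g).
\]
The constraint in \eqref{eq:prog} gives $|\widehat\mu-\mu_0-N|\le\sum_gb_g$. We maintain Design \ref{des:id} and Assumption \ref{h:iid}. Stochastic orders below are uniform over $\mathcal P(F)$. Those of Lemma \ref{l:sample} are uniform too, since they only involve the doses.

\begin{lem}\label{l:bias}
Under Assumption \ref{h:model}, $\sum_gb_g\le\widehat B+o_P(\ho)$ and $\max_gb_g=o_P(\ho)$.
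\end{lem}

\paragraph{Proof.} For $p=\infty$, this follows from $|R_g|\le M$ and \eqref{eq:w}. For $p<\infty$, let $Z_g=|R_g|/(MG^{1/p})$, so that $E[\sum_gZ_g^p]\le1$. By \eqref{eq:w}, $b_g\le\hd^{2/q}\ho Z_g$. As $\max_gZ_g=O_P(1)$, the second claim follows. For fixed $\eta>0$,
\[
\sum_{g:Z_g>\eta}b_g\le\hd^{2/q}\ho\,\eta^{1-p}\sum_gZ_g^p=o_P(\ho),\qquad\sum_{g:Z_g\le\eta}b_g\le\widehat B\Big(\sum_gZ_g^p\ind{Z_g\le\eta}\Big)^{1/p},
\]
the latter by H\"older's inequality. The last sum has mean at most one and variance at most $\eta^p$. Since $\widehat B\le\ho$, for any $u>0$,
\[
P\Big(\sum_gb_g>\widehat B+2u\ho\Big)\le\eta^p/u^2+o(1).
\]
Let $\eta\downarrow0$. \hfill$\square$

\begin{lem}\label{l:noise}
Suppose that Assumption \ref{h:model} holds, possibly with constants other than those used in \eqref{eq:prog}, and that $\sum_gb_g=O_P(\ho)$ and $\max_gb_g=o_P(\ho)$. Then $\widehat S=S+o_P(\ho)$ and
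\begin{equation}\label{eq:err}
|\overline D(\widehat\WAS-\WAS)+N|\le\sum_gb_g+o_P(\ho).
\end{equation}
Moreover, for a constant $C$ depending only on $K$, and for either sign, we have on $\{S>0\}$
\begin{equation}\label{eq:be}
\sup_y\big|P(\pm N\le yS\,|\,(D_g)_{g\le G})-\Phi(y)\big|\le C\hd(\|w\|/S)^3.
\end{equation}
\end{lem}

\paragraph{Proof.} Inequality \eqref{eq:be} is the Berry--Esseen theorem applied given the doses, with $\sum_g|w_g|^3\le\hd\|w\|^3$. For \eqref{eq:err}, write
\[
\overline D(\widehat\WAS-\WAS)=(\overline{\Delta Y}-\mu_0-\WAS\,\overline D)-(\widehat\mu-\mu_0).
\]
Since $|\WAS|\le(\sqrt K+K)/E[D]$, the first bracket averages centered variables with uniformly bounded variance. It is $O_P(G^{-1/2})=o_P(\ho)$.

We turn to $\widehat S$. For fixed $h>0$, \eqref{eq:w} and $\sum_g|w_g|D_g^s\le\widehat B/M$ give
\begin{equation}\label{eq:local}
\sum_{g:D_g>h}w_g^2\le h^{-s}\hd\|w\|\widehat B/M=o_P(\ho^2).
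\end{equation}
Hence $\sum_gw_g^2D_g^2\le h^2\ho^2/c^2+o_P(\ho^2)$ for every $h$, so this sum is $o_P(\ho^2)$. As $|x(d)'\beta-\mu_0|\le Kd$ on $(0,1]$, the triangle inequality gives
\[
\Big|\widehat S-\big(\textstyle\sum_gw_g^2\eps_g^2\big)^{1/2}\Big|\le K\big(\sum_gw_g^2D_g^2\big)^{1/2}+\big(\max_gb_g\sum_gb_g\big)^{1/2}+\|w\|\,|\widehat\mu-\mu_0|.
\]
Each term is $o_P(\ho)$, the last because $\widehat\mu-\mu_0=O_P(\ho)=o_P(1)$. Given the doses, $\sum_gw_g^2\eps_g^2$ has mean $S^2$ and variance at most $K\hd^2\|w\|^4$. It thus equals $S^2+o_P(\ho^2)$, and taking square roots concludes. \hfill$\square$

\subsection{Theorem \ref{t:ci}}

The claims before Point 1 follow from Lemma \ref{l:sample} and \eqref{eq:w}.

\subsubsection*{1. Uniform coverage}

By Lemmas \ref{l:bias} and \ref{l:noise}, outside an event of uniformly vanishing probability, $\widehat L>\WAS$ implies $-N>zS+\kappa\ho/4$. Choose $\eta>0$ with $16\eta^2/\kappa^2\le\alpha/2$, and condition on the doses. If $S<\eta\ho$, the last event has probability at most $\alpha/2$ by Chebyshev's inequality. If $S\ge\eta\ho$, then $S\ge\eta c\|w\|$, and by \eqref{eq:be} its probability is at most $\alpha/2+\min\{1,C\hd/(\eta c)^3\}$. Integrating over $A_G$,
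\[
P(\{\widehat L>\WAS\}\cap A_G)\le(\alpha/2)P(A_G)+o(1)
\]
uniformly. The upper endpoint is treated symmetrically.

\subsubsection*{2. Length}

We have $S\le\sigma\|w\|$ and $c=2z\sigma$. By Lemma \ref{l:noise} and \eqref{eq:w},
\[
\overline D(\widehat U-\widehat L)\le2\widehat B+c\|w\|+\kappa\ho+o_P(\ho)=(1+\kappa+o_P(1))\ho.
\]
Lemma \ref{l:sample} and the law of large numbers conclude.

\subsubsection*{3. Optimality}

Let $\alpha'=\alpha/2$ in the first case and $\alpha'=\alpha$ in the second, and put $z'=\Phi^{-1}(1-\alpha')$. Each endpoint then errs with asymptotic probability at most $\alpha'$. Take $0<u<u_1<u_2<z'/z\le1$. Lemma \ref{l:dual} gives $\theta\in\Theta_G$ with $e_1'\theta=\omega_G$, $x'\theta=f+\rho\tau$ and $|f|\le c\delta_G$. Set $f(d)=0$ for $d>1$.

Let $e\sim\mathcal N(0,\sigma^2)$ be independent of $D\sim F$. Define $P_+$ and $P_-$ by $Y_1(0)=0$ and
\[
Y_2(0)=\mp u_1\omega_G/2+e,\qquad Y_2(d)=\mp u_1f(d)/2+e\quad(d>0).
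\]
For large $G$ both lie in $\mathcal P(F)$, with $\beta=\mp u_1\theta/2$, $R=\pm u_1\tau(D)/2$ and $\eps=e$ on $\{D\le1\}$. Both also satisfy Assumption \ref{h:pt}. As $|\int f\,d\nu|\le t=o(\omega_G)$,
\begin{equation}\label{eq:gap}
\WAS_+-\WAS_-=\frac{u_1(\omega_G-\int f\,d\nu)}{E[D]}=(u_1+o(1))\frac{\omega_G}{E[D]}.
\end{equation}

Given the doses, the two laws of the data are normal with covariance $\sigma^2I$, and the squared distance between their means is $u_1^2\sum_gf(D_g)^2$. This sum has mean at most $c^2$ and variance at most $c^4\delta_G^2$. So with probability tending to one, the means are at most $2u_2z\sigma$ apart.

Consider the test of $P_-$ that rejects when $L>\WAS_-$. If its conditional size is $y$, the Neyman--Pearson lemma bounds its conditional power on that event by $\Phi(\Phi^{-1}(y)+2u_2z)$. This function of $y$ is continuous, increasing and concave. The doses have the same law under $P_+$ and $P_-$, so Jensen's inequality gives
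\[
\limsup_GP_+(L>\WAS_-)\le\Phi(2u_2z-z')<\Phi(z')=1-\alpha'.
\]
But $\liminf_GP_+(U\ge\WAS_+)\ge1-\alpha'$. Thus $[L,U]$ contains both $\WAS_-$ and $\WAS_+$ with $P_+$-probability bounded away from zero, and \eqref{eq:gap} concludes.

\subsection{Theorem \ref{t:rate}}

For $r>0$, $E[D^{-r}]=\infty$ if and only if $\int_0^1F(y)y^{-r-1}dy=\infty$, that is, $r\ge\gamma$. This gives the first claim for $p<\infty$, and for $p=\infty$ it holds because $\underline d=0$. For $p<\infty$, integration by parts gives
\[
\Lambda(h):=\int_{(h,1]}\rho^{-p}d\nu=F(1)-h^{-sp}F(h)+sp\int_h^1F(y)y^{-sp-1}dy.
\]

\paragraph{Case $\gamma<ps$.} The display gives $\|\rho^{-1}\ind{d>h}\|_{\nu,p}=O(h^{\gamma/p-s})$, which also holds for $p=\infty$. Choose $h$ so that $h^{s-\gamma/p}=(Gh^\gamma)^{-1/2}$. This common value is the stated rate, and \eqref{eq:split} gives the lower bound.

For the upper bound, there are $\ell\in(0,1)$ and $c_1>0$ such that $F(y)-F(\ell y)\ge c_1y^\gamma$ on $(0,1]$. Let $\Gamma_h=h^{-\gamma}\int_{(0,h]}x(d/h)x(d/h)'d\nu$. For a unit vector $\theta$,
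\[
\theta'\Gamma_h\theta\ge c_1\ell^{2k\gamma}\sum_{j=0}^k\min_{y\in[\ell^{2j+1},\ell^{2j}]}(x(y)'\theta)^2.
\]
A nonzero polynomial of degree at most $k$ cannot have a root in each of $k+1$ disjoint intervals. The right side is therefore positive and, by compactness, bounded away from zero. The function $a(d)=h^{-\gamma}e_1'\Gamma_h^{-1}x(d/h)\ind{d\le h}$ is feasible and is $O(h^{-\gamma})$ uniformly. Hence $J_\nu(a)=O(h^{s-\gamma/p}+(Gh^\gamma)^{-1/2})$.

\paragraph{Case $\gamma=ps$.} Now $k=0$ and $\Lambda(h)\asymp\log(1/h)$ as $h\downarrow0$. The lower bound is \eqref{eq:split} with $h=G^{-1/\gamma}$. For the upper bound, take $a=\rho^{-p}\ind{d>h}/\Lambda(h)$ with $h=G^{-1/(4\gamma)}$. It is feasible, $\|\rho a\|_{\nu,q}=\Lambda(h)^{-1/p}$, and $G^{-1/2}\|a\|_{\nu,2}=O(G^{-1/4})$.

\subsection{Theorem \ref{t:point}}

\subsubsection*{1. Validity}

Split $\sum_gb_g$ according to whether $D_g\le h$, and apply H\"older's inequality to each part. By the law of large numbers (or the almost sure bounds if $p=\infty$) and \eqref{eq:far},
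\[
\sum_gb_g\le\frac{\widehat B}M\left\{\|R\ind{D\le h}\|_p+o_P(1)+\Big(\frac{c\hd}{2Mh^s}\Big)^{1/q}O_P(1)\right\}.
\]
The first term in braces vanishes as $h\downarrow0$, by dominated convergence if $p<\infty$ and by assumption otherwise. Hence $\sum_gb_g=o_P(\ho)$. Lemma \ref{l:noise} applies, and the proof of Point 1 of Theorem \ref{t:ci} goes through unchanged. Since $S\le K^{1/4}\|w\|$, the length is $O_P(\ho)=O_P(\omega_G)$.

\subsubsection*{2. Asymptotic normality}

We first show that $\ho=O_P(\|w\|)$. Fix $A>2$. As $\omega_G\asymp G^{-r}$, there is $\ell>1$ such that $G'=\lceil G/\ell^2\rceil$ satisfies $\omega_{G'}\ge4A\omega_G$ for large $G$. Take $\theta\in\Theta_{G'}$ with $e_1'\theta=\omega_{G'}$. Then $x'\theta=f+\rho\tau$ with $\|f\|_{\nu,2}\le\ell t$ and $\|\tau\|_{\nu,p}\le2M$. By Markov's inequality, with probability at least $1-2/A$, $\|f\|_{\hn,2}\le A\ell t$ and $\|\tau\|_{\hn,p}\le2AM$. On that event,
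\[
4A\omega_G\le\int\widehat a\,x'\theta\,d\hn\le A(\ell c\|w\|+\ho).
\]
With probability tending to one $\ho\le2\omega_G$, and then the display gives $\ho\le\ell c\|w\|$. As $A$ is arbitrary, the claim follows.

By \eqref{eq:local} and the lower bound on the variance, we get $\ho=O_P(S)$. Since $\sum_gb_g=o_P(\ho)$, Lemma \ref{l:noise} shows that the $t$-statistic equals $-N/S+o_P(1)$. The right side of \eqref{eq:be} is $o_P(1)$. Integrating \eqref{eq:be} over $A_G$ and using $\liminf_GP(A_G)>0$ gives the result.

\end{document}
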